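# Control sets for which quadratic growth of the Hamiltonian is needed only where its gradient is small

Claude

*Autonomous unpublished manuscript*

**Abstract:** For Mayer problems with $C^2$ data, free endpoints and one regular control constraint $G(u)\le 0$, Osmolovskii (2022) proved a second-order sufficient condition in which quadratic growth of the Hamiltonian is required only where $0<|H_u|<\varepsilon$. We determine the prox-regular control sets $U$ for which this statement remains true. If curvature is measured by the second subderivative, it is true exactly when the derivative of the projection onto $U$ has vanishing lower oscillation near $U$, outside $U$. The original form, with second-order tangents, requires in addition a pointwise condition of parabolic regularity type. For prox-regular semialgebraic sets, each form is true exactly when the projection is $C^1$ in that region. For every closed semialgebraic set, the subderivative form holds with a different set of times of arbitrarily small measure.

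**Keywords:** critical cone, second-order tangents, weak local minimum, prox-regular set, metric projection, vanishing lower oscillation, semialgebraic set

## 1. Introduction

Let $U\subset\mathbb R^m$ be a nonempty closed set. We consider the problems

$$\min\ J(x,u):=F(x(0),x(1)),\tag{1}$$

$$\dot x(t)=f(x(t),u(t))\quad\text{for a.a. }t\in[0,1],\tag{2}$$

$$u(t)\in U\quad\text{for a.a. }t\in[0,1],\tag{3}$$

with $x\in W^{1,1}$, $u\in L^\infty$ and $C^2$ data $F:\mathbb R^{2n}\to\mathbb R$, $f:\mathbb R^{n+m}\to\mathbb R^n$. The set $U$ is fixed, while $n$, $F$ and $f$ vary.

Second-order sufficient conditions for such problems are usually tied to a description of $U$. See Dunn (1995) for polyhedra, and Bonnans and Osmolovskii (2010) and Osmolovskii (2012) for systems of smooth inequalities. Necessary conditions are known for general $U$ in terms of second-order tangents, see Frankowska and Osmolovskii (2018). Conditions based on second subderivatives are developed in Rockafellar and Wets (1998) and, in Banach spaces, in Christof and Wachsmuth (2018).

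Our starting point is the theorem of Osmolovskii (2022) for $U=\{G\le0\}$, where $G$ is a scalar $C^2$ function with $G'\ne0$ on $\{G=0\}$. It derives quadratic growth of the cost from two second-order hypotheses. One is coercivity of the second variation on the critical cone. The other is quadratic growth of the Hamiltonian $H=pf$ on the set

$$m(\varepsilon)=\{t\in[0,1]:\ 0<|H_u(\hat x(t),\hat u(t),\hat p(t))|<\varepsilon\}\tag{4}$$

alone. The control $\hat u$ is merely measurable and bounded. Osmolovskii and Veliov (2023, 2025) treat several inequalities with independent active gradients, with a small set defined through the individual multipliers.

The set (4) does not involve $G$. Neither does the coercivity condition, once it is written with second-order tangents, and the 2022 paper closes with the hope of an extension to general $U$. This suggests a converse question: *for which sets $U$ is the theorem true as it stands?*

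We answer this question for prox-regular sets, a class which includes all closed convex sets and the sets $\{G\le0\}$ above. One might expect the answer to be continuity of the curvature, that is, $C^1$ smoothness of the projection onto $U$ outside $U$. Such smoothness was studied by Holmes (1973), Fitzpatrick and Phelps (1982), Poliquin and Rockafellar (1996), and Hang and Sarabi (2023). We show that this is the answer for semialgebraic prox-regular sets.

In general the answer is different. The uniformity which the theorem needs is *vanishing lower oscillation* of the derivative of the projection. This is a matrix version of a notion from harmonic analysis, see Coifman and Rochberg (1980) and Korey (2001). The condition is one-sided. We exhibit two convex sets in the plane whose curvatures have a sequence of narrow dips and peaks, respectively. The theorem is true for the first set and false for the second. To our knowledge, no such characterization has been given before.

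Section 2 contains the assumptions, the results and three examples. The central result is Theorem 2.1. Section 3 contains the proofs of the theorems.

## 2. Main results

We write $w=(x,u)\in\mathcal W=W^{1,1}\times L^\infty$, $q=(x(0),x(1))$ and

$$\gamma(w)=\|x\|_\infty^2+\|u\|_2^2 .$$

A weak local minimum is a local minimum in the norm of $\mathcal W$. For $u\in U$, let $T_U(u)$ be the contingent cone, $N_U(u)$ its polar, and

$$T_U^{\flat(2)}(u,h)=\{v:\ \operatorname{dist}(u+sh+s^2v,U)=o(s^2)\text{ as }s\to0+\}.$$

Let $\hat w=(\hat x,\hat u)$ be admissible, that is, let it satisfy (2) and (3). Derivatives of $H$ written without arguments are taken at $(\hat w(t),\hat p(t))$.

**Assumption 2.1** *There exists $\hat p\in W^{1,1}$ such that*

$$(-\hat p(0),\hat p(1))=F'(\hat q),\qquad -\dot{\hat p}=H_x,\qquad \nu(t):=-H_u\in N_U(\hat u(t))\quad\text{a.e.}\tag{5}$$

**Assumption 2.2** *There exist $C>0$ and $\varepsilon>0$ such that for a.a. $t\in m(\varepsilon)$*

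$$H(\hat x(t),u,\hat p(t))-H(\hat w(t),\hat p(t))\ge C|u-\hat u(t)|^2\quad\text{if }u\in U,\ |u-\hat u(t)|<\varepsilon.\tag{6}$$

The critical cone and the quadratic form are

$$K=\{w\in\mathcal W:\ \dot x=f'(\hat w)w,\ \ u(t)\in T_U(\hat u(t)),\ \ H_uu=0\ \text{ a.e.}\},$$

$$\omega(w)=\frac12\langle F''(\hat q)q,q\rangle+\frac12\int_0^1\langle H_{ww}w,w\rangle\,dt .$$

The curvature of $U$ can be measured in two ways. For $u\in U$ and $\nu,h\in\mathbb R^m$ set

$$\kappa(u,\nu;h)=\liminf_{\substack{s\to0+,\ h'\to h\\ u+sh'\in U}}\frac{-\langle\nu,h'\rangle}{s},\tag{7}$$

$$\kappa^\flat(u,\nu;h)=\inf\{-\langle\nu,v\rangle:\ v\in T_U^{\flat(2)}(u,h)\}\quad\text{if }\langle\nu,h\rangle=0,\tag{8}$$

and $\kappa^\flat=+\infty$ if $\langle\nu,h\rangle\ne0$. Here $\inf\emptyset=+\infty$.

The function $2\kappa$ is the second subderivative of the indicator of $U$. It is lower semicontinuous in $h$. Both functions are positively homogeneous, of degree one in $\nu$ and two in $h$. Moreover, $\kappa\le\kappa^\flat$ and $\kappa^\flat(u,\nu;0)\le0$. If $\nu\in N_U(u)$ and $\kappa(u,\nu;h)<+\infty$, then $h\in T_U(u)$ and $\langle\nu,h\rangle=0$. We abbreviate $\kappa_t(h)=\kappa(\hat u(t),\nu(t);h)$.

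**Assumption 2.3** *There exists $c_0>0$ such that*

$$\omega(w)+\int_0^1\sigma\,dt\ge c_0\gamma(w)\tag{9}$$

*for all $w\in K$ and $\sigma\in L^\infty$ with $\sigma(t)\ge\kappa_t(u(t))$ a.e.*

**Assumption 2.3♭** *There exists $c_0>0$ such that*

$$\omega(w)+\int_0^1H_uv\,dt\ge c_0\gamma(w)\tag{10}$$

*for all $w\in K$ and $v\in L^\infty$ with $v(t)\in T_U^{\flat(2)}(\hat u(t),u(t))$ a.e. on $\{H_u\ne0\}$.*

Assumption 2.3 implies Assumption 2.3♭. For the sets considered in Osmolovskii (2022), the latter is condition (16) of that paper.

We say that $U$ has **property (S)** if, in every problem (1)–(3) and for every admissible $\hat w$, Assumptions 2.1, 2.2 and 2.3 imply the existence of $c,\delta>0$ such that

$$J(w)-J(\hat w)\ge c\,\gamma(w-\hat w)\quad\text{for all admissible }w\text{ with }\|w-\hat w\|_\infty<\delta.\tag{11}$$

**Property (S♭)** is defined in the same way with Assumption 2.3♭. Thus (S♭) implies (S). Osmolovskii's theorem says that his sets have property (S♭).

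The set $U$ is *prox-regular* if there is an open set $V\supset U$ on which the nearest-point projection $P$ onto $U$ is single-valued and locally Lipschitz. We fix any such $V$. We use two known facts about these sets, see Federer (1959, Theorem 4.8) and Poliquin, Rockafellar and Thibault (2000). First, $T_U(u)$ is convex and equals the adjacent cone. Second, for each compact $U_0\subset U$ there is $r>0$ such that the closed $r$-neighbourhood of $U_0$ lies in $V$ and

$$\langle\nu,e\rangle\le\frac{|\nu|}{2r}|e|^2\qquad(u\in U_0,\ \nu\in N_U(u),\ e\in U-u).\tag{12}$$

In particular, $P(u+\nu)=u$ if also $|\nu|\le r$. The derivative $P'$ exists a.e. in $V$ and is symmetric and positive semidefinite (see Step 8°).

Let $A$ be a locally bounded measurable function on an open set $O$, with values in the symmetric matrices. We say that $A$ has *vanishing lower oscillation*, and write $A\in VLO(O)$, if for every compact $Z\subset O$ and $\eta>0$ there is $\delta>0$ such that

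$$\frac1{\operatorname{meas}B}\int_BA\,dz\le A(y)+\eta I\quad\text{for a.a. }y\in B\tag{13}$$

for all balls $B$ with centre in $Z$ and radius at most $\delta$. Continuous functions have this property.

**Theorem 2.1** *A prox-regular set $U$ has property (S) if and only if $P'\in VLO(V\setminus U)$. If this condition fails, there are a problem (1)–(3) and an admissible pair which satisfies Assumptions 2.1–2.3 and Pontryagin's minimum principle on the whole of $U$, but is not a weak local minimum.*

The form with tangents needs one more condition. It is a variant of parabolic regularity, for which see Mohammadi, Mordukhovich and Sarabi (2021). Here $\operatorname{cl}$ denotes the lower semicontinuous envelope.

**Theorem 2.2** *A prox-regular set $U$ has property (S♭) if and only if $P'\in VLO(V\setminus U)$ and*

$$\operatorname{cl}\kappa^\flat(u,\nu;\cdot)=\kappa(u,\nu;\cdot)\quad\text{for all }u\in U,\ \nu\in N_U(u)\setminus\{0\}.\tag{14}$$

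For one regular $C^2$ inequality, $P$ is $C^1$ near $U$ outside $U$, and (14) holds. Thus Theorem 2.2 contains Osmolovskii's theorem. In the next two cases, condition (14) turns out to be redundant.

**Theorem 2.3** *For a prox-regular semialgebraic set $U$, each of the properties (S) and (S♭) is equivalent to $P\in C^1(V\setminus U)$.*

**Theorem 2.4** *Let $m\ge2$ and $U=\{(a,b)\in\mathbb R^{m-1}\times\mathbb R:\ g(a)\le b\}$, where $g$ has a locally Lipschitz gradient. Then each of the properties (S) and (S♭) is equivalent to $-g''\in VLO(\mathbb R^{m-1})$.*

**Example 2.1** Let $U$ be convex, and let its support function $\pi$ be $C^2$ on an open set containing all nonzero normals. For $z\notin U$, the vector $\nu=z-P(z)$ solves $z=\nu+\pi'(\nu)$. By the inverse function theorem, $P$ is $C^1$ outside $U$, with $P'=\pi''(I+\pi'')^{-1}$. Hence the $\ell^p$ balls with $1<p<2$ have property (S), although their curvature is unbounded. For rational $p$ they have property (S♭).

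A convex polytope in $\mathbb R^m$, $m\ge2$, with more than one point has neither property. Indeed, $P$ is bounded and piecewise affine. If it were $C^1$ on the connected set $\mathbb R^m\setminus U$, it would be constant there.

**Example 2.2** Let

$$\varphi(a)=\sum_{k\ge1}\min\Big\{1,\ 2^{-k}\ln^+\frac{8^{-k}}{|a-2^{-k}|}\Big\},\qquad g_\pm''=2\pm\varphi,$$

and let $U_\pm\subset\mathbb R^2$ be the epigraphs of $g_\pm$. The terms of the series are continuous and have disjoint supports, whose union has density zero at the origin. So $g_\pm$ are convex and twice differentiable everywhere, with bounded second derivatives which are discontinuous only at $0$.

On any interval, the mean of $-\ln|a|$ exceeds its infimum by at most $2$. This excess is subadditive, and it does not increase under composition with a nondecreasing $1$-Lipschitz function. Hence the terms with $k>N$ contribute at most $2^{1-N}$ to it. The sum of the remaining terms is uniformly continuous. Thus $\varphi\in VLO(\mathbb R)$.

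On the other hand, the mean of $-\varphi$ over $[-s,s]$ tends to $0$ with $s$, while its essential infimum is $-1$. By Theorem 2.4, *$U_-$ has property (S♭), and $U_+$ does not even have property (S).*

**Example 2.3** Condition (14) cannot be omitted in general, even if $P$ is $C^1$ outside $U$. Let

$$Q(a,b)=\tfrac12\big((a-b)^2+b^2\big),\qquad l(s)=(\ln(3+1/s))^{-\epsilon},$$

with a small $\epsilon>0$. The quantity $\mu(s)=|sl'/l|+|s^2l''/l|$ is $O(\epsilon)$ uniformly in $s>0$, and it tends to $0$ with $s$. For $(a,b)\ne0$, the ratio $Q(a,l(s)b)/s$ decreases strictly from $+\infty$ to $0$. Let $\phi(a,b)$ be the value of $s$ at which it equals $1$, and put $\phi(0)=0$.

Implicit differentiation at a point where $\phi=s_0$, in the variables $(a,l(s_0)b)/\sqrt{s_0}$, gives

$$\phi''=D\big(Q''+O(\mu(s_0))\big)D,\qquad D=\operatorname{diag}(1,l(s_0)).$$

So $\phi$ is convex and $C^2$, with $\phi''(0)=\operatorname{diag}(1,0)$. It grows quadratically at infinity.

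Let $U\subset\mathbb R^3$ be the epigraph of the conjugate $\phi^*$. Then $\pi(\alpha,-\lambda)=\lambda\phi(\alpha/\lambda)$ for $\lambda>0$, so $P$ is $C^1$ outside $U$ by Example 2.1. Take $u=0$ and $\nu=(0,0,-1)$. Then $P'(\nu)=\operatorname{diag}(\frac12,0,0)$, and formula (25) below gives $\kappa=h_1^2/2$ on the first axis and $\kappa=+\infty$ elsewhere.

Now let $h=(1,0,0)$ and $sh+s^2v+o(s^2)\in U$. Fenchel's inequality at the point $(2s,s/l(s^2))$, where $\phi=s^2$, gives $v_3\ge1$. Hence $\operatorname{cl}\kappa^\flat(u,\nu;h)\ge1>\frac12$. This set has property (S), but not (S♭).

Finally, for semialgebraic sets, a failure of (S) can always be repaired by changing the small set.

**Theorem 2.5** *Let $U$ be closed and semialgebraic. There are closed semialgebraic sets $\Sigma_1,\dots,\Sigma_N\subset\mathbb R^{2m}$, depending only on $U$, with the following property. Set*

$$m_U(\varepsilon)=\{t:\ 0<\operatorname{dist}((\hat u(t),\nu(t)),\Sigma_j)<\varepsilon\ \text{ for some }j\}.$$

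*If Assumptions 2.1 and 2.3 hold, and Assumption 2.2 holds with $m_U(\varepsilon)$ in place of $m(\varepsilon)$, then (11) holds. Moreover, $\operatorname{meas}m_U(\varepsilon)\to0$ as $\varepsilon\to0$.*

## 3. Proofs of the main results

Steps 1°–9° prove Theorem 2.1. Step 10° proves Theorem 2.2, and Steps 11°–13° prove Theorem 2.3. The last two steps prove Theorems 2.4 and 2.5.

The function $\kappa$ is a countable supremum of upper semicontinuous functions of $(u,\nu,h)$, so it is Borel. The graph of $T_U^{\flat(2)}$ is Borel as well. The measurability of the sets and selections below therefore follows from the measurable projection and selection theorems (Castaing and Valadier, 1977, Chapter III).

### Step 1°

Let $U$ be any closed set. For $u\in U$, $\nu\in\mathbb R^m$ and $R\ge1$, consider the quadratic forms $Q$ such that

$$|Q(h)|\le R|h|^2,\qquad Q(h)+\kappa(u,\nu;h)\ge|h|^2/R\qquad\forall h\in\mathbb R^m.\tag{15}$$

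Such forms can exist only if $\nu\in N_U(u)$. Let $\rho(u,\nu,R)$ be the supremum of those $\delta\in[0,1]$ for which all these forms satisfy

$$Q(e)\ge\langle\nu,e\rangle\qquad\forall e\in U-u,\ |e|<\delta.\tag{16}$$

This radius is nonincreasing in $R$.

It is also positive. Otherwise there are forms $Q_k\to Q$ satisfying (15) and vectors $e_k\to0$ in $U-u$ with $Q_k(e_k)<\langle\nu,e_k\rangle$ and $e_k/|e_k|\to h$. Then $Q(h)+\kappa(u,\nu;h)\le0$, contrary to (15).

**Lemma 3.1** *Let Assumptions 2.1 and 2.3 hold, and let (6) hold, with some $C,\varepsilon>0$, a.e. on a measurable set $X$. Suppose that for each $R$ the function $\rho(\hat u(t),\nu(t),R)$ is essentially bounded away from zero outside $X$. Then (11) holds.*

The proof takes the next two steps. The device of splitting off the variation on a set of small measure is taken from Osmolovskii (2022).

### Step 2°

Set $Q_t(h)=\frac12\langle H_{uu}h,h\rangle$. We claim that for a.a. $t$

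$$Q_t(h)+\kappa_t(h)\ge c_0|h|^2\qquad\forall h.\tag{17}$$

If not, there are $a>0$ and bounded measurable functions $h,\sigma$ on a set of positive measure such that

$$\sigma\ge\kappa_t(h),\qquad Q_t(h)+\sigma\le c_0|h|^2-a.$$

Restrict $h$ and $\sigma$ to a subset of measure $s$ and extend them by zero. The solution of the linearized equation with control $h$ and $x(0)=0$ satisfies $\|x\|_\infty=O(s)$, and $(x,h)\in K$. Then (9) gives $0\le-as+O(s^2)$, which is false for small $s$.

By (17), the forms $Q_t-\frac{c_0}2|\cdot|^2$ satisfy (15) with a common $R$. We use the lower bound on $\rho$ outside $X$, and (6) with Taylor's formula on $X$. This gives $c_1,\delta_1>0$ such that, for a.a. $t\in[0,1]$,

$$Q_t(e)-\langle\nu(t),e\rangle\ge c_1|e|^2\qquad\forall e\in U-\hat u(t),\ |e|<\delta_1.\tag{18}$$

Fix $M>0$ and a time $t$ at which (18) holds. We claim that for every sufficiently small $e\in U-\hat u(t)$ there is $h$ such that

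$$|h|\le|e|,\qquad \kappa_t(h)+M|e-h|^2\le-\langle\nu(t),e\rangle+|e|^2/M.\tag{19}$$

Suppose that this fails along a sequence $e_k\to0$. Then $e_k\neq0$. The numbers $a_k=-\langle\nu(t),e_k\rangle/|e_k|^2$ are less than $M$, since otherwise $h=0$ would do. They are bounded below by (18). Along a subsequence, $a_k\to a$ and $e_k/|e_k|\to\bar h$, so that $\kappa_t(\bar h)\le a$. Then $h=|e_k|\bar h$ satisfies (19) for large $k$, a contradiction.

### Step 3°

Suppose that (11) fails. Then there are admissible pairs $w_k=\hat w+(\Delta x_k,e_k)$ converging uniformly to $\hat w$, with

$$\gamma_k:=\gamma(\Delta x_k,e_k)>0,\qquad \Delta_kJ:=J(w_k)-J(\hat w)\le o(\gamma_k).$$

Integration by parts with (5), followed by Taylor's formula, gives

$$\Delta_kJ=\omega(\Delta x_k,e_k)-\int_0^1\langle\nu,e_k\rangle\,dt+o(\gamma_k).\tag{20}$$

Let $D_k$ be the set of times at which no $h$ satisfies (19) for $e=e_k(t)$. Almost every $t$ lies in only finitely many $D_k$, so $\operatorname{meas}D_k\to0$. Put $e_k'=e_k\chi_{D_k}$ and $e_k^0=e_k-e_k'$. By the Cauchy–Schwarz inequality, $\|e_k'\|_1=o(\sqrt{\gamma_k})$. Hence

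$$\omega(\Delta x_k,e_k)=\omega(\Delta x_k,e_k^0)+\int_{D_k}Q_t(e_k)\,dt+o(\gamma_k).$$

Outside $D_k$, select a measurable $h_k$ satisfying (19) and put

$$\sigma_k=-\langle\nu,e_k\rangle+|e_k|^2/M-M|e_k-h_k|^2.$$

On $D_k$ put $h_k=0$ and $\sigma_k=0$. Then $\sigma_k\ge\kappa_t(h_k)$ a.e. With $d_k=\|e_k^0-h_k\|_2\le2\sqrt{\gamma_k}$, relations (18) and (20) yield

$$\Delta_kJ\ge\omega(\Delta x_k,e_k^0)+\int_0^1\sigma_k\,dt+Md_k^2-\frac{\gamma_k}M+c_1\|e_k'\|_2^2+o(\gamma_k).$$

Let $y_k$ solve the linearized equation with control $h_k$ and $y_k(0)=\Delta x_k(0)$. Then $(y_k,h_k)\in K$, and Gronwall's inequality gives

$$\|y_k-\Delta x_k\|_\infty\le O(d_k)+o(\sqrt{\gamma_k}).$$

So the values of $\omega-c_0\gamma$ at $(y_k,h_k)$ and at $(\Delta x_k,e_k^0)$ differ by at most $c_2d_k\sqrt{\gamma_k}+o(\gamma_k)$, where $c_2$ does not depend on $M$.

Now apply (9) to $(y_k,h_k)$ and $\sigma_k$. Since $\gamma(\Delta x_k,e_k^0)+\|e_k'\|_2^2=\gamma_k$, we obtain

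$$\Delta_kJ\ge\Big(\min\{c_0,c_1\}-\frac1M-\frac{c_2^2}{4M}\Big)\gamma_k+o(\gamma_k).$$

For large $M$ this is a contradiction. Lemma 3.1 is proven.

### Step 4°

From here through Step 14°, the set $U$ is prox-regular. We introduce the *uniform radius condition*:

**(UR)** For each $R\ge1$, the radius $\rho(u,\nu,R)$ is bounded away from zero for $u\in U$, $|u|\le R$, $1/R\le|\nu|\le R$.

Let us show that (UR) implies (S). We apply Lemma 3.1 with $X=m(\varepsilon)$. Condition (UR) covers the times at which $|\nu(t)|\ge\varepsilon$, so only the case $\nu=0$ remains.

In this case (15) says that $Q(h)\ge|h|^2/R$ on $T_U(u)$. Decompose $e\in U-u$ orthogonally as $e=h+h'$, with $h\in T_U(u)$ and $h'\in N_U(u)$. Since $|h'|^2=\langle h',e\rangle$, inequality (12) gives $|h'|\le|e|^2/(2r)$. Hence

$$Q(e)\ge|e|^2/R-O(|e|^3)$$

uniformly for bounded $u$. This bounds $\rho(u,0,R)$ from below, as required.

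### Step 5°

Our counterexamples have a common form. Let $\hat u$ be an admissible control, let $L(\tau,u)$ and the vector function $b(\tau,u)$ be $C^2$, and let $\Gamma$ be a quadratic form. Suppose that for a.a. $t$:

- $L$ does not depend on $\tau$ near $(t,\hat u(t))$;
- $b_\tau(t,\hat u(t))=0$;
- $-L_u(t,\hat u(t))\in N_U(\hat u(t))$.

Put $\hat b=\int_0^1b(t,\hat u)\,dt$. Take $x=(\tau,y,\xi)$, $\hat x(0)=0$ and

$$f=(1,L(\tau,u),b(\tau,u)),\qquad F=y(1)-y(0)+\Gamma(\xi(1)-\xi(0)-\hat b)+|x(0)|^2.$$

Then Assumption 2.1 holds with $\hat p=(0,1,0)$ and $H=L$, and on $K$

$$\omega(w)=|x(0)|^2+\frac12\int_0^1\langle L_{uu}u,u\rangle\,dt+\Gamma\Big(\int_0^1b_uu\,dt\Big).\tag{21}$$

On $K$, the quantity $\gamma(w)$ is equivalent to $|x(0)|^2+\|u\|_2^2$. The cost of an admissible pair with $x(0)=0$ is

$$J=\int_0^1L(t,u)\,dt+\Gamma\Big(\int_0^1b(t,u)\,dt-\hat b\Big).$$

### Step 6°

Suppose that (UR) fails for some $R$. Then there are triples $(u_k,\nu_k,Q_k)$ satisfying (15), with $|u_k|\le R$ and $1/R\le|\nu_k|\le R$, for which (16) fails with $\delta=1/k$. Set

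$$\beta(s)=\sup\Big\{\frac{\langle\nu_k,e\rangle-Q_k(e)}{|e|^2}:\ k\ge1,\ e\in U-u_k,\ 0<|e|\le s\Big\}.$$

This function is positive and nondecreasing, and it is bounded by (12). Let $\beta_0=\beta(0+)\ge0$, and define $\theta$ by

$$\theta(0)=\theta'(0)=\theta''(0)=0,\qquad\theta''(s)=8\int_2^3(\beta(\lambda s)-\beta_0)\,d\lambda\quad(s>0).$$

Then $e\mapsto\theta(|e|)$ is $C^2$, and

$$\theta(s)\ge\theta''(s/2)s^2/8\ge(\beta(s)-\beta_0)s^2.$$

Hence the $C^2$ functions

$$L_k(u_k+e)=Q_k(e)-\langle\nu_k,e\rangle+\beta_0|e|^2+\theta(|e|)$$

are nonnegative on $U$ and vanish at $u_k$.

By the definition of $\beta_0$, we can relabel the triples, with repetitions allowed, so that $L_k(u_k+e_k)=o(|e_k|^2)$ for some nonzero $e_k\in U-u_k$ tending to zero. Pass to a subsequence along which the triples converge. Then $u_k\to u_\infty$, and $L_k\to L_\infty$ in $C^2$ on compact sets.

Choose $u^*\in U\setminus\{u_\infty\}$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth and compactly supported, equal to $1$ near $u_\infty$ and to $0$ near $u^*$. Along a further subsequence, $\chi=1$ near each of the points $u_k$ and $u_k+e_k$, and

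$$\|\chi(L_k-L_\infty)\|_{C^2}\le32^{-k},\qquad L_k(u_k+e_k)\le32^{-k}|e_k|^2.$$

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1,2]$ and supported in $(3/4,3)$. Set

$$L(\tau,u)=\chi(u)\Big(L_\infty(u)+\sum_{k\ge1}\vartheta(4^k\tau)\big(L_k(u)-L_\infty(u)\big)\Big)+(1-\chi(u))|u-u^*|^2 .$$

After multiplication by $\chi$, the series converges in $C^2$. The functions $\vartheta(4^k\tau)$ have disjoint supports, so $L\ge0$ on $\mathbb R\times U$.

Let $\hat u=u_k$ on $I_k=[4^{-k},2\cdot4^{-k}]$ and $\hat u=u^*$ elsewhere. Apply Step 5° with $b=u$ and $\Gamma(\xi)=-|\xi|^2/(2R)$.

Since $L(t,\hat u(t))=0$, the minimum principle holds on the whole of $U$. Since $m(1/R)$ is empty, Assumption 2.2 holds. By (15) and (21), the left-hand side of (9) is at least $|x(0)|^2+\|u\|_2^2/(2R)$, so Assumption 2.3 holds too.

However, the controls $\hat u+e_k\chi_{I_k}$ are admissible and converge uniformly to $\hat u$. With $x(0)=0$ they give

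$$J\le\Big(4^{-k}32^{-k}-\frac{16^{-k}}{2R}\Big)|e_k|^2<0=J(\hat w)$$

for large $k$. Thus (S) is equivalent to (UR), and a failure of (UR) produces the counterexample described in Theorem 2.1.

### Step 7°

We next relate vanishing lower oscillation to a one-sided Taylor inequality.

**Lemma 3.2** *Let $\phi$ have a locally Lipschitz gradient on an open set $O$, and put $E_z(\zeta)=\phi(z+\zeta)-\phi(z)-\phi'(z)\zeta$. The following are equivalent:*

*(a) $\phi''\in VLO(O)$;*

*(b) for every compact $Z\subset O$ and $\eta>0$ there is $\delta>0$ such that, for a.a. $z\in Z$,*

$$E_z(\zeta)\le\tfrac12\langle\phi''(z)\zeta,\zeta\rangle+\eta|\zeta|^2\qquad\text{whenever }|\zeta|\le\delta;\tag{22}$$

*(c) $\phi'$ is differentiable everywhere in $O$, and (b) holds for all $z\in Z$.*

PROOF Let $A_s(z)$ be the mean of $\phi''$ over the ball with centre $z$ and radius $s$. Assume (a) or (b). We first show that

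$$\phi'(z+\zeta)-\phi'(z)=A_s(z)\zeta+o(s),\qquad A_s(z+\zeta)=A_s(z)+o(1)\tag{23}$$

as $s\to0$, uniformly for $|\zeta|\le s$ and $z$ in a compact set $Z\subset O$.

Take any $z_k\in Z$ and $s_k\to0$. The functions $\phi_k(y)=s_k^{-2}E_{z_k}(s_ky)$ have uniformly bounded Hessians on balls exhausting the space. A subsequence converges locally in $C^1$ to a function $\phi_\infty$, and the Hessians converge locally weakly-$*$.

Under (a), the mean of $\phi_\infty''$ over any ball is at most $\phi''_\infty(y)$ for a.a. $y$ in that ball. This forces $\phi_\infty''$ to be constant.

Under (b), for each $\zeta$ and a.a. $y$ we get

$$\phi_\infty(y+\zeta)\le\phi_\infty(y)+\phi_\infty'(y)\zeta+\tfrac12\langle\phi_\infty''(y)\zeta,\zeta\rangle .$$

Every mollification of $\phi_\infty$ satisfies this for all $y$ and $\zeta$. Its cubic Taylor term is then nonpositive and odd in $\zeta$, hence zero. Again $\phi_\infty''$ is constant.

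In both cases $\phi_k'(y)\to\phi_\infty''y$, and the means of $\phi_k''$ over unit balls with bounded centres tend to $\phi_\infty''$. Since the sequences were arbitrary, (23) follows. Integrating its first relation gives

$$E_z(\zeta)=\tfrac12\langle A_{|\zeta|}(z)\zeta,\zeta\rangle+o(|\zeta|^2)$$

locally uniformly in $z$.

If (b) holds, this expansion shows that $A_s(y)\le\phi''(y)+o(1)I$ for a.a. $y$, locally uniformly. The second relation in (23) then gives (a).

If (a) holds, average (13) over a smaller concentric ball. We get

$$A_s(z)\le A_{s'}(z)+\eta I\qquad(0<s'<s\le\delta,\ z\in Z).$$

Hence $A(z)=\lim_{s\to0}A_s(z)$ exists at every point, and $A_s(z)\le A(z)+\eta I$. By (23), $\phi'$ is differentiable at $z$ with derivative $A(z)$. The expansion of $E_z$ now gives (c). Clearly, (c) implies (b). □

### Step 8°

We apply Lemma 3.2 to the convex function of Asplund (1969),

$$\phi(z)=\max_{u\in U}\big(\langle z,u\rangle-\tfrac12|u|^2\big).$$

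On $V$, the map $P$ is a continuous selection of its subdifferential, so $\phi'=P$. For $z\in V$ put

$$u=P(z),\qquad \nu=z-u,\qquad \Phi(e)=\tfrac12|e|^2-\langle\nu,e\rangle.$$

Then $\Phi\ge0$ on $U-u$, and

$$E_z(\zeta)=\max_{e\in U-u}\big(\langle\zeta,e\rangle-\Phi(e)\big).\tag{24}$$

For small $\zeta$, the maximum is attained at $e=P(z+\zeta)-u$.

Suppose that $A=P'(z)$ exists. Then

$$\kappa(u,\nu;h)+\tfrac12|h|^2=\sup_\zeta\big(\langle h,\zeta\rangle-\tfrac12\langle A\zeta,\zeta\rangle\big).\tag{25}$$

This is a case of the known conjugacy of second subderivatives (Rockafellar and Wets, 1998, Chapter 13). We need the following direct proof.

By (24), $\Phi(sh')\ge s^2\langle\zeta,h'\rangle-E_z(s\zeta)$ whenever $u+sh'\in U$. This gives the inequality "$\ge$" in (25). The supremum is finite only for $h$ of the form $A\zeta$, and then it equals $\frac12\langle A\zeta,\zeta\rangle$. For such $h$, put $e_s=P(z+s\zeta)-u$. Then

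$$\Phi(e_s)=s\langle\zeta,e_s\rangle-E_z(s\zeta)=\tfrac12s^2\langle A\zeta,\zeta\rangle+o(s^2).$$

This proves (25). It also shows that every $h$ in the range of $A$ admits vectors $e_s\in U-u$ with

$$e_s=sh+o(s),\qquad-\langle\nu,e_s\rangle=s^2\kappa(u,\nu;h)+o(s^2).\tag{26}$$

### Step 9°

Assume (UR). Let $Z\subset V\setminus U$ be compact, let $\ell$ be a Lipschitz constant of $P$ near $Z$, and let $\eta>0$. At a point $z\in Z$ where $A=P'(z)$ exists, put

$$Q(h)=\tfrac12|h|^2-\tfrac12\langle(A+2\eta I)^{-1}h,h\rangle .$$

The right-hand side of (25) is at least $\frac12\langle(A+\eta I)^{-1}h,h\rangle$. Therefore

$$Q(h)+\kappa(u,\nu;h)\ge\frac{\eta}{2(\ell+2\eta)^2}|h|^2 .$$

So (15) holds with $R$ independent of $z$. By (UR), there is $\delta>0$, independent of $z$, such that

$$\Phi(e)\ge\tfrac12\langle(A+2\eta I)^{-1}e,e\rangle\qquad(e\in U-u,\ |e|<\delta).$$

The maximizer in (24) has norm at most $\ell|\zeta|$. Hence $E_z(\zeta)\le\frac12\langle(A+2\eta I)\zeta,\zeta\rangle$ for all small $\zeta$, uniformly in $z$. This is (22), and Lemma 3.2 gives $P'\in VLO(V\setminus U)$.

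Conversely, let $P'\in VLO(V\setminus U)$. Consider $(u,\nu)$ as in (UR) and a form $Q$ satisfying (15). Multiply $\nu$ and $Q$ by a fixed small constant, and enlarge $R$ in (15) accordingly. By (12), we may then assume that $P(z)=u$ for $z=u+\nu$, and that $z$ stays in a compact subset of $V\setminus U$.

Fix $\eta>0$, take $\delta$ from Lemma 3.2(c), and put $A=P'(z)$. For $e\in U-u$ with $|e|\le2\eta\delta$, set

$$\zeta=(A+2\eta I)^{-1}e,\qquad h=A\zeta.$$

Then $|\zeta|\le\delta$ and $e-h=2\eta\zeta$. Relations (24), (22) and (25) give

$$\Phi(e)\ge\tfrac12\langle A\zeta,\zeta\rangle+\eta|\zeta|^2=\kappa(u,\nu;h)+\tfrac12|h|^2+\frac{|e-h|^2}{4\eta}.$$

Using (15), we obtain

$$Q(e)-\langle\nu,e\rangle\ge\frac{|h|^2}R-(R+1)\big(2|h|\,|e-h|+|e-h|^2\big)+\frac{|e-h|^2}{4\eta}.$$

The right-hand side is nonnegative if $\eta$ is small enough, depending only on $R$. Thus (UR) holds. Theorem 2.1 is proven. □

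### Step 10°

Suppose that (14) holds. We show that Assumption 2.3♭ then implies Assumption 2.3, so that (S) implies (S♭).

Let $w,\sigma$ be as in (9). Where $\nu(t)\ne0$, select measurable $h_j(t)\perp\nu(t)$ and $v_j(t)\in T_U^{\flat(2)}(\hat u(t),h_j(t))$ with

$$|h_j-u|\le1/j,\qquad H_uv_j\le\sigma+1/j.$$

Where $\nu(t)=0$ we have $\sigma\ge0$, and we put $h_j=u$, $v_j=0$. Replace $(h_j,v_j)$ by $(0,0)$ on a set of measure less than $1/j$, so that $v_j$ becomes bounded. Then $h_j\to u$ in $L^2$. Apply (10) to $v_j$ and the element of $K$ with control $h_j$ and initial state $x(0)$. In the limit we obtain (9).

Conversely, let $U$ have property (S♭). By Theorem 2.1, $P'\in VLO(V\setminus U)$. Suppose that (14) fails at $(u_0,\nu)$. After scaling $\nu$, we have $P(u_0+\nu)=u_0$, and $A=P'(u_0+\nu)$ exists by Lemma 3.2.

By (25), $\kappa(u_0,\nu;\cdot)$ equals a quadratic form $Q$ on the range of $A$, and $+\infty$ elsewhere. Extend $Q$ to a quadratic form on $\mathbb R^m$. The function

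$$d=\operatorname{cl}\kappa^\flat(u_0,\nu;\cdot)-Q$$

is nonnegative, lower semicontinuous and positively homogeneous of degree two. Moreover, $d(h_0)>0$ for some unit vector $h_0$ in the range of $A$.

Write $\alpha(h)=\langle h,h_0\rangle$. The function $d(h)+|h|^2-\alpha(h)^2$ is positive on the compact set $\{|h|=1,\ \alpha(h)\ge0\}$. Hence there is $a\in(0,1]$ such that

$$d(h)+|h|^2-\alpha(h)^2\ge a(\alpha(h)^+)^2\qquad\forall h.$$

Apply Step 5° with $\hat u\equiv u_0$ and

$$L(u_0+e)=-\langle\nu,e\rangle-Q(e)+|e|^2-\alpha(e)^2+\frac a{64}|e|^2,$$

$$b(\tau,u_0+e)=\big(\alpha(e),(2\tau-1)\alpha(e)\big),\qquad\Gamma(\xi_1,\xi_2)=\xi_1^2-\frac a8\xi_2^2 .$$

For $\alpha=\alpha(u(t))$, the identity $|\alpha|=2\alpha^+-\alpha$ gives

$$\Big(\int_0^1(2t-1)\alpha\,dt\Big)^2\le\|\alpha\|_1^2\le8\int_0^1(\alpha^+)^2dt+2\Big(\int_0^1\alpha\,dt\Big)^2 .$$

By (21), the left-hand side of (10) is therefore at least $|x(0)|^2+\frac a{64}\|u\|_2^2$. So Assumption 2.3♭ holds. Assumption 2.2 holds because $m(|\nu|)$ is empty.

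Now take the control $u_0+e_s$, with $e_s$ from (26) for $h=-h_0$ on $[0,\frac12]$ and for $h=h_0$ on $(\frac12,1]$. With $x(0)=0$, its cost is

$$J=\Big(\frac a{64}-\frac a{32}\Big)s^2+o(s^2)<0=J(\hat w).$$

This contradicts (S♭). Theorem 2.2 is proven. □

### Step 11°

Let $U$ be semialgebraic as well. We use the following facts from Bochnak, Coste and Roy (1998):

- sets defined by first-order formulas from semialgebraic data are semialgebraic, and they admit semialgebraic selections;
- a point in the closure of a semialgebraic set is the initial point of an analytic arc which otherwise lies in the set;
- a bounded semialgebraic function of $s>0$ has a limit at $0$, and approaches it at a rate $O(s^\alpha)$ for some $\alpha\in(0,1)$.

Suppose that $P'\in VLO(V\setminus U)$. For a closed ball $Z\subset V\setminus U$ and small $s>0$, put

$$\mu(s)=s^{-1}\max\{|P(z+\zeta)+P(z-\zeta)-2P(z)|:\ z\in Z,\ |\zeta|\le s\}.$$

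This function is semialgebraic, and it tends to $0$ by (23). So the second differences of $P$ on $Z$ are $O(|\zeta|^{1+\alpha})$.

Since $P$ is Lipschitz on $Z$, the same bound holds on all of $\mathbb R^m$ for the product of $P$ with a smooth cutoff supported inside $Z$. A bounded continuous function with such second differences is $C^{1,\alpha}$ (Stein, 1970, Chapter V, §4). Hence $P\in C^1(V\setminus U)$.

To prove Theorem 2.3, it remains to derive (14) from this smoothness.

### Step 12°

**Lemma 3.3** *Let $E$ be convex, semialgebraic and $C^2$ near $0\in\mathbb R^m$, with $E(0)=0$, $E'(0)=0$ and $E''(0)=A$. Then, for each $\lambda\in(0,1)$,*

$$E(\zeta)\ge\tfrac\lambda2\langle A\zeta,\zeta\rangle\quad\text{for all }\zeta\text{ near }0.\tag{27}$$

PROOF Otherwise (27) fails, for all small $s>0$, along an analytic arc $\zeta(s)=\sum_{j\ge1}s^j\zeta_j$. Since $E\ge0$, there is a least $k$ with $A\zeta_k\ne0$. Then

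$$\limsup_{s\to0+}s^{-2k}E(\zeta(s))\le\tfrac\lambda2\langle A\zeta_k,\zeta_k\rangle .\tag{28}$$

For $y\in\mathbb R^{k-1}$ put $b_s(y)=\sum_{j<k}y_js^j\zeta_j$. The set

$$Y=\{y:\ E(b_s(y))=O(s^{2k})\}$$

is convex and contains $0$.

A nonnegative function with bounded Hessian satisfies $|E'|^2\le cE$ near an interior zero. So $\sqrt E$ is Lipschitz near $0$. For $\tau>0$, let $y(\tau)=(\tau,\dots,\tau^{k-1})$. Then $b_s(y(\tau))=\zeta(\tau s)+O(s^k)$, and (28) shows that $y(\tau)\in Y$.

For $y\in Y$, the limits

$$E_0(y)=\lim_{s\to0+}s^{-2k}E(b_s(y))\ge0,\qquad E_1(y)=\lim_{s\to0+}s^{-k}E'(b_s(y))$$

exist, since the functions involved are bounded and semialgebraic. By Taylor's formula,

$$s^{-2k}E(b_s(y)+s^k\xi)\to E_0(y)+\langle E_1(y),\xi\rangle+\tfrac12\langle A\xi,\xi\rangle\tag{29}$$

locally uniformly in $\xi$.

The limit is convex in $y$ for every $\xi$. Letting $\xi$ tend to infinity along a ray, we see that $\langle E_1(y),\xi\rangle$ is convex in $y$ for every $\xi$. So $E_1$ is affine on $Y$. Consequently, $E_1(y(\tau))$ is a polynomial in $\tau$ of degree less than $k$.

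On the other hand, $b_s(y(\tau))=b_{\tau s}(y(1))$ gives $E_1(y(\tau))=\tau^kE_1(y(1))$. Hence $E_1(y(1))=0$. Now (29) yields

$$\lim_{s\to0+} s^{-2k}E(\zeta(s))\ge\tfrac12\langle A\zeta_k,\zeta_k\rangle>0,$$

contrary to (28). □

### Step 13°

Let $P\in C^1(V\setminus U)$, $u\in U$ and $0\ne\nu\in N_U(u)$. Scale $\nu$ so that $z=u+\nu\in V$ and $P(z)=u$. Put $A=P'(z)$. By (25), it suffices to prove $\kappa^\flat\le\kappa$ at vectors $h$ in the range of $A$.

Fix $\lambda\in(0,1)$ and a small ball $|\zeta|\le\delta$ on which $E_z$ satisfies (27). Let $\zeta_s$ be a semialgebraic selection of maximizers of $s\langle h,\zeta\rangle-E_z(\zeta)$ over this ball. Put

$$e_s=E_z'(\zeta_s)=P(z+\zeta_s)-u.$$

The optimality condition reads $\langle sh-e_s,\zeta_s\rangle=\delta|sh-e_s|$. By (24), the maximal value is therefore $\delta|sh-e_s|+\Phi(e_s)$. Estimating this value by (27) and (25), we get

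$$\delta|sh-e_s|+\Phi(e_s)\le\frac{s^2}\lambda\big(\kappa(u,\nu;h)+\tfrac12|h|^2\big).$$

Since $\Phi(e_s)\ge0$, the semialgebraic function $(e_s-sh)/s^2$ is bounded. Its limit $v$ belongs to $T_U^{\flat(2)}(u,h)$. As $\langle\nu,h\rangle=0$, we obtain

$$-\langle\nu,v\rangle+\tfrac12|h|^2\le\lambda^{-1}\big(\kappa(u,\nu;h)+\tfrac12|h|^2\big).$$

Letting $\lambda\to1$ gives $\kappa^\flat=\kappa$. Together with Step 11° and Theorems 2.1 and 2.2, this proves Theorem 2.3. □

### Step 14°

The set in Theorem 2.4 is prox-regular. Its nonzero normals are the positive multiples of $\nu=(g'(a),-1)$ at the points $u=(a,g(a))$. Write $h=(h',h_m)$. If $g'$ is differentiable at $a$, Taylor's formula gives

$$\kappa(u,\nu;h)=\kappa^\flat(u,\nu;h)=\tfrac12\langle g''(a)h',h'\rangle\quad\text{for }h\perp\nu,$$

and both functions equal $+\infty$ for other $h$.

Assume (UR). Apply it to the form $Q(h)=-\frac12\langle g''(a)h',h'\rangle+\eta|h'|^2$ and to $e=(\zeta,g(a+\zeta)-g(a))$. Inequality (16) becomes (22) for $\phi=-g$. So $-g''\in VLO(\mathbb R^{m-1})$.

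Conversely, let $-g''\in VLO(\mathbb R^{m-1})$. By Lemma 3.2, $g'$ is differentiable everywhere, so (14) holds. To check (UR), we may normalize $\nu$ as above, with $a$ in a bounded set.

Let $Q$ satisfy (15). Write $e\in U-u$ as

$$e=h+(0,d),\qquad h=(\zeta,g'(a)\zeta),\qquad d=-\langle\nu,e\rangle.$$

For small $e$, inequality (22) gives $d\ge d_0:=\kappa(u,\nu;h)-\eta|\zeta|^2$. Also $|Q(e)-Q(h)|\le c|e|\,|d|$. If $c|e|\le1$, the function $d\mapsto d-c|e|\,|d|$ is nondecreasing. Hence

$$Q(e)+d\ge Q(h)+d_0-c|e|\,|d_0|\ge\big(1/R-\eta-O(|e|)\big)|\zeta|^2 .$$

For $\eta<1/R$ and small $e$, this is nonnegative, uniformly in $a$ and $Q$. So (UR) holds. Theorem 2.4 is proven. □

### Step 15°

Let $U$ be any closed semialgebraic set. Then $\rho$ is semialgebraic, and it is positive by Step 1°.

Put $\Sigma_0=U\times\mathbb R^m$. Given a nonempty closed semialgebraic $\Sigma_j$, let $\Sigma_j'$ consist of the points of $\Sigma_j$ near which, for some $R$, the restriction of $\rho(\cdot,\cdot,R)$ to $\Sigma_j$ is not bounded away from zero. This set is semialgebraic. By monotonicity, only integer $R$ need be considered.

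For each $R$, the points in question are discontinuities of a semialgebraic function on $\Sigma_j$. By cell decomposition, they lie in a semialgebraic set of smaller dimension. A countable union of such sets has zero Hausdorff measure in dimension $\dim\Sigma_j$, so $\dim\Sigma_j'<\dim\Sigma_j$. Let $\Sigma_{j+1}$ be the closure of $\Sigma_j'$. The dimension drops at each stage, so the construction ends with the empty set.

For $t\notin m_U(\varepsilon)$, let $j$ be the largest index with $(\hat u(t),\nu(t))\in\Sigma_j$. The distance from this point to $\Sigma_{j+1}$ is at least $\varepsilon$. Since $\hat u$ and $\nu$ are essentially bounded, for a.a. such $t$ the point lies in a fixed compact subset of $\Sigma_j\setminus\Sigma_{j+1}$. On this subset each function $\rho(\cdot,\cdot,R)$ is bounded away from zero. Lemma 3.1 with $X=m_U(\varepsilon)$ gives (11).

Finally, the sets $m_U(\varepsilon)$ decrease to the empty set as $\varepsilon\to0$, so their measures tend to zero. Theorem 2.5 is proven. □

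**Remark 3.1** *The control in Step 6° has infinitely many jumps, which the setting of Osmolovskii (2022) permits. We have not determined the class of sets obtained when only continuous controls $\hat u$ are tested. Characterizations for sets which are not prox-regular, and for problems with endpoint constraints, are also left open.*
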